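# Failure of directional differentiability at smooth controls for a class of multidimensional scalar conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract** Adjoint methods for tracking problems governed by conservation laws presuppose that the cost has a first variation. We prove that in several space dimensions it need not have one, even one-sidedly, when the control, the perturbation and the target are all infinitely smooth. The result holds for every smooth flux $\mathbf F$ such that, at some state, $\mathbf F''\neq0$ and $\mathbf F''''$ is not in the span of $\mathbf F''$ and $\mathbf F'''$. This covers an open dense set of fluxes in three or more dimensions, and all two-dimensional fluxes whose curve of characteristic velocities has an ordinary inflection point. At the constructed control, the difference quotients of the entropy solution do not converge even in distributions. If the three derivatives are linearly independent, a smooth average of these quotients can oscillate over almost the whole range allowed by the comparison principle.

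**Keywords** Optimal control · Multidimensional conservation laws · Sensitivity calculus · Shock splitting

## 1 Introduction

We study the first variation of tracking problems in which the control is the initial state of a conservation law in $d\ge2$ space dimensions. For a time $T>0$ and a target $u_d$, the problem reads

$$\min_{u_0}J(u_0;u_d),\qquad J(u_0;u_d):=\frac12\int_\Omega\big(u(\mathbf x,T)-u_d(\mathbf x)\big)^2\,d\mathbf x,\tag{1.1a}$$

where $u(\cdot,t)=\mathcal S_tu_0$ is the entropy solution [17] of

$$u_t+\operatorname{div}\mathbf F(u)=0,\qquad u(\mathbf x,0)=u_0(\mathbf x).\tag{1.1b}$$

Here $\mathbf F\in C^\infty(\mathbb R;\mathbb R^d)$, and $\Omega$ is either $\mathbb R^d$ or a periodic box.

Since a perturbation of $u_0$ moves the shocks, $\mathcal S_T$ is not differentiable in $L^1$. The least one can ask of a sensitivity calculus is that

$$q(\varepsilon):=\frac{\int\varphi\,[\mathcal S_T(u_0+\varepsilon v)-\mathcal S_Tu_0]\,d\mathbf x}{\varepsilon\int v\,d\mathbf x}\tag{1.2}$$

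have a limit as $\varepsilon\downarrow0$ for smooth, compactly supported $v$ and $\varphi$. We take $v\ge0$, $v\not\equiv0$ and $0\le\varphi\le1$, so that $0\le q\le1$ by comparison and conservation.

In the one-dimensional (1-D) case, first variations are described by generalized tangent vectors [8], shift differentials [7] and duality solutions [2,3]. An adjoint calculus for convex scalar laws was developed in [19,20], and its numerical realization was studied in [9,15]. For a strictly convex flux, the limit of (1.2) exists for every bounded $u_0$, whatever the pattern of shocks. This follows by differentiating the Lax–Oleinik formula; see [14] for the corresponding result on Hamilton–Jacobi equations.

Much less is known for $d\ge2$. Chertock, Herty and Kurganov [10] solved (1.1a), (1.1b) numerically in the two-dimensional (2-D) case using the formal optimality system, and pointed out that a multidimensional calculus was missing. The transport theory of [4] requires a one-sided Lipschitz velocity. Lecaros and Zuazua [18] treated 2-D solutions with a regular shock curve. Recently, Dreßen, Herty, Kolb and Müller [13] derived equations for tangent vectors in any dimension. They assume that the shock surfaces are smooth and do not meet, that no new ones form, and that a first-order variation exists [13, Assumption 2.1, Theorem 3.4].

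In this paper, we show that structural assumptions cannot be dispensed with in general, however smooth the data are. Suppose that at some state $m$,

$$\mathbf F''(m)\ne0,\qquad \mathbf F''''(m)\notin\operatorname{span}\{\mathbf F''(m),\mathbf F'''(m)\}.\tag{1.3}$$

*Then for every $T>0$ there are $C^\infty$ functions $u_0$, $v$, $\varphi$ for which (1.2) has no limit. On any periodic box, there are smooth $u_0$ and $v$ such that $J$ has no one-sided derivative at $u_0$ in the direction $v$ for an open dense set of continuous targets. If $\mathbf F''(m),\mathbf F'''(m),\mathbf F''''(m)$ are linearly independent, then on $\mathbb R^d$ the lower and upper limits of $q$ can be made arbitrarily close to $0$ and $1$.*

The precise statements are Theorems 5.1 and 5.2. For $d\ge3$, they apply to an open dense set of fluxes, which contains the multidimensional Burgers flux. For $d=2$, they apply to arbitrarily small perturbations of the flux $(u^2/2,u^2/2)$ used in [10]. They do not apply to the flux $(u^2/2,u^3/3)$.

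The mechanism is a shock that can split into two fronts with equal normal speeds but different tangential velocities. Incoming waves can press the fronts together, which normally erases any difference between their displacements. We design waves that first convert a small difference into a corrugation of the merged shock and afterwards convert it back. A large difference escapes the conversion and is erased. Placing such waves at infinitely many amplitudes makes the outcome alternate as $\varepsilon\downarrow0$.

Our front equations are a two-level analogue of Brenier's level set formulation [6], and the storage and recovery resemble a spin echo [16]. Cascades accumulating at one instant are familiar from linear transport with prescribed rough velocities [11,12]. Here the cascade has to be generated by the nonlinear equation from smooth data.

The paper is organized as follows. In Sect. 2, we derive and justify the front equations. In Sect. 3, we construct three building blocks. Fluxes satisfying our assumptions are given in Sect. 4, and the main results are proved in Sect. 5.

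## 2 The front equations

We work under two assumptions, which are shown in Sect. 4 to follow from (1.3).

**(A1)** There are states $u_r<m<u_\ell$ and a vector $\boldsymbol\nu\in\mathbb R^d$ such that $f(u):=\boldsymbol\nu\cdot[\mathbf F(u)-\mathbf F(m)-\mathbf F'(m)(u-m)]$ satisfies

$$f(u_\ell)=f(u_r)=0,\quad f<0\ \text{ on }(u_r,u_\ell)\setminus\{m\},\quad f'(u_r)<0<f'(u_\ell),\quad f''(m)<0.$$

**(A2)** The two Rankine–Hugoniot velocities differ:

$$\frac{\mathbf F(u_\ell)-\mathbf F(m)}{u_\ell-m}\ne\frac{\mathbf F(m)-\mathbf F(u_r)}{m-u_r}.$$

We set $\theta:=(m-u_r)/(u_\ell-u_r)\in(0,1)$, $\theta_1:=1-\theta$ and $\theta_2:=\theta$.

An affine change of $u$ gives $m=0$, $u_\ell=\theta_1$ and $u_r=-\theta_2$, and we may take $\mathbf F(0)=0$. In a uniformly moving frame, $\mathbf F(u_\ell)=\mathbf F(u_r)=:\mathbf e$. Then $f=\boldsymbol\nu\cdot\mathbf F$ and $\boldsymbol\nu\cdot\mathbf e=0$, while $\mathbf e\ne0$ by (A2). We choose linear coordinates whose first two are $x=\boldsymbol\nu\cdot\mathbf x$ and $y=\mathbf e\cdot\mathbf x/|\mathbf e|^2$. None of these changes affects the lower and upper limits of (1.2). Solutions depending on $x,y,t$ only satisfy

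$$u_t+f(u)_x+g(u)_y=0,\qquad g(0)=0,\quad g(u_\ell)=g(u_r)=1.\tag{2.1}$$

Until the last step of the proof, we consider (2.1) with $y\in\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ denotes the $L^1$ norm. All data take values in $[-2,2]$. We write

$$c_1:=f'(u_\ell)>0,\qquad c_2:=-f'(u_r)>0,\qquad M:=\max_{[-2,2]}|f'|.$$

We use the standard properties of $\mathcal S_t$ [17]: conservation, comparison, $L^1$ contraction (also on cones of dependence), and invariance under translations and dilations of space-time. We also use the following form of Kružkov's estimate [5]. Suppose that a bounded $\widetilde u\in C([0,T];L^1_{\rm loc})$ satisfies, for all $k\in\mathbb R$,

$$|\widetilde u-k|_t+\big[\operatorname{sgn}(\widetilde u-k)(f(\widetilde u)-f(k))\big]_x+\big[\operatorname{sgn}(\widetilde u-k)(g(\widetilde u)-g(k))\big]_y\le\omega,\tag{2.2}$$

where $\omega$ is a nonnegative measure independent of $k$. Then $\|\widetilde u(T)-\mathcal S_T\widetilde u(0)\|$ is at most the total mass of $\omega$.

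If the product of two entropy solutions vanishes a.e., their entropy inequalities add, so their sum is an entropy solution. In particular, the *double shocks*

$$U_{a,b}(x):=u_\ell\mathbf 1_{\{x<a\}}+u_r\mathbf 1_{\{x>b\}},\qquad a\le b,$$

are stationary entropy solutions.

When waves of small amplitude $A$ hit a double shock, its fronts move approximately to $x=AX_1(y,t)$ and $x=AX_2(y,t)$. With $L_1:=\theta_1\partial_t+\partial_y$ and $L_2:=\theta_2\partial_t-\partial_y$, the equations for the fronts are

$$\begin{gathered}L_1X_1=s_1-\mu,\qquad L_2X_2=s_2+\mu,\\ X_1\le X_2,\qquad\mu\ge0,\qquad\mu\,(X_2-X_1)=0.\end{gathered}\tag{2.3}$$

Here $s_1,s_2$ are the incoming mass fluxes and $\mu$ is a contact pressure.

To justify (2.3), consider a smooth solution on $\mathbb T\times[0,10]$ with $s=(s_1,s_2)$ vanishing near $t=0$ and $t=10$. We extend $s$ by zero and put

$$W_1:=\frac1{c_1}s_1\Big(y-\frac{g'(u_\ell)x}{c_1},\,t-\frac x{c_1}\Big),\qquad W_2:=\frac1{c_2}s_2\Big(y+\frac{g'(u_r)x}{c_2},\,t+\frac x{c_2}\Big).$$

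These functions solve (2.1) linearized at $u_\ell$ and $u_r$, respectively. Their initial values are supported in $x<0$ and $x>0$, and

$$w[s]:=(W_1+W_2)\big|_{t=0}\quad\text{satisfies}\quad\|w[s]\|=\|s_1\|+\|s_2\|.$$

We check (2.2) for

$$\widetilde u:=(u_\ell+AW_1)\mathbf 1_{\{x<AX_1\}}+(u_r+AW_2)\mathbf 1_{\{x>AX_2\}}.$$

Away from the fronts, the residual is $O(A^2)$ and has bounded support. On the $i$th front, let

$$H(k):=f(k)-A(\partial_tX_i)k-A(\partial_yX_i)g(k).$$

Where $X_1=X_2$, the gradients of $X_1$ and $X_2$ agree because $X_1\le X_2$. There the two functions $H$ coincide, and the contributions of the fronts add up to that of a single jump. A jump from $u^-$ to $u^+<u^-$ contributes to the left-hand side of (2.2) the following density with respect to $dy\,dt$:

$$\begin{cases}2H(k)-H(u^-)-H(u^+),&u^+<k<u^-,\\ \pm\big(H(u^-)-H(u^+)\big),&\text{otherwise}.\end{cases}\tag{2.4}$$

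We have $H(0)=0$. On the first and second front, respectively, (2.3) gives

$$\begin{aligned}H(u_\ell+AW_1)&=A(s_1-L_1X_1)+O(A^2)=A\mu+O(A^2),\\ H(u_r+AW_2)&=A(L_2X_2-s_2)+O(A^2)=A\mu+O(A^2).\end{aligned}$$

Since $\mu=0$ where the fronts are apart, $H(u^\pm)=A\mu+O(A^2)$ at every jump.

It remains to bound $H$ between the two traces. For small $A$, it increases in a fixed neighborhood of $u_\ell$ and decreases in a fixed neighborhood of $u_r$. On the rest of $[u_r,u_\ell]$, (A1) gives $f(k)\le-ck^2$ with $c>0$, so that

$$H(k)\le-ck^2+CA|k|\le C'A^2.$$

As $\mu\ge0$, we conclude that $H\le A\mu+O(A^2)$ on $[u^+,u^-]$. Thus (2.4) is bounded above by $CA^2$, uniformly in $k$, and Kružkov's estimate yields the following result.

**Lemma 2.1** *Let a smooth solution of (2.3) be given, with $s$ vanishing near $t=0$ and $t=10$. Let $(X_1,X_2)$ equal the constants $(a,b)$ at $t=0$ and $(a',b')$ at $t=10$. Then, for small $A>0$,*

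$$\big\|\mathcal S_{10}(U_{Aa,Ab}+Aw[s])-U_{Aa',Ab'}\big\|\le CA^2.$$

*The estimate is uniform over smooth compact families whose sources are supported in a common compact subinterval of $(0,10)$.*

## 3 Construction of the waves

In this section, we create a double shock from smooth data, open it by an exact solution, and build a wave that treats small and large gaps differently.

### 3.1 Formation of a double shock

We first produce the right front. Choose a smooth $\psi$ with $0\le\psi\le1$, $\psi=1$ for $x\le2$ and $\psi=0$ for $x\ge3$. Choose also $0\le\overline v\in C_c^\infty(1,2)$, $\overline v\not\equiv0$.

Fix a small $\eta>0$ and put $u_*:=u_r-\eta$. For all sufficiently small $\varepsilon\ge0$, the datum $u_r-\eta\psi+\varepsilon\overline v$ generates a classical solution $Q(x,t)$ with values in $[u_*,u_r]$ up to time $4/c_2$. At that time, $Q=u_r$ for $x\ge-1$.

By (A1), every jump from $0$ to $k\in[u_*,u_r]$ is admissible and has speed $f(k)/k\in[-C\eta,0]$. For $k=u_*$, the speed $\sigma$ is negative, and the chord is transversal to the graph of $f$ at both ends. Hence, for some $c>0$,

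$$\sigma k-f(k)\ge c\operatorname{dist}(k,\{u_*,0\}),\qquad u_*\le k\le0.\tag{3.1}$$

We now replace the datum on $x\le1$ by a smooth nonincreasing ramp that equals $0$ for $x\le0$ and $u_*$ for $x\ge\beta$, where $\beta\ll1$. The ramp alone has a concave primitive $G$. By Hopf's formula [1], a primitive of the corresponding solution is

$$\min_{u_*\le k\le0}\{kx+G^*(k)-tf(k)\},\qquad G^*(k):=\max_{0\le x\le\beta}\{G(x)-kx\}.$$

The function $G^*$ is $\beta$-Lipschitz, so it differs from its chord by at most $2\beta\operatorname{dist}(k,\{u_*,0\})$. By (3.1), at time $t_\beta:=2\beta/c$ the minimum is attained at an endpoint for every $x$. The ramp has then become a single shock.

For small $\beta$, this happens before any wave from $x\ge1$ arrives. Afterwards, the shock separates $0$ from $Q$ and obeys $\dot x=f(Q)/Q\le0$. By time $4/c_2$, it is at rest at some point $x_\varepsilon>-1$, with right state $u_r$. Conservation gives $x_\varepsilon=x_0+\varepsilon\|\overline v\|/\theta$.

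The shock travels with speed $\sigma<0$ for a time bounded below independently of $\beta$. Thus $x_0<-Mt_\beta$ for small $\beta$, and the solution vanishes on $x<x_0$ at all times. We translate $x_0$ to the origin. The left front is produced in the same way, without a perturbation, using the symmetry $(u,x)\mapsto(-u,-x)$. Adding the two solutions, we obtain the following lemma.

**Lemma 3.1** *There are $T_1>0$, a smooth $\overline u(x)$ equal to $U_{0,0}$ for large $|x|$, and $0\le\overline v\in C_c^\infty(\mathbb R)$, $\overline v\not\equiv0$, such that for small $\varepsilon\ge0$,*

$$\mathcal S_{T_1}(\overline u+\varepsilon\overline v)=U_{0,h},\qquad h=\varepsilon\|\overline v\|/\theta.$$

*The range of $\overline u$ can be placed in any neighborhood of $[u_r,u_\ell]$.*

### 3.2 Opening of the gap

Because of its $O(A^2)$ error, Lemma 2.1 says nothing about infinitesimal gaps. To reach them, we construct an exact solution for which an initial gap has almost the same effect as an earlier arrival of a wave.

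For small $\lambda\ge0$, the implicit function theorem gives smooth functions $k^-(\lambda)$ and $k^+(\lambda)$ with $k^-(0)=0$, $k^+(0)=u_r$ and

$$f'(k^-)=\lambda,\qquad f(k^+)-\lambda k^+=f(k^-)-\lambda k^-.$$

Here $k^-$ is decreasing and $(k^+)'(0)=\theta/c_2$. The jump from $k^-$ to $k^+$ has speed $\lambda$ and is admissible. Indeed, $f(k)-\lambda k$ is concave near $0$, decreasing near $u_r$, and bounded above by a negative constant in between.

Fix a smooth $\Gamma(t)$ with $\Gamma=0$ for $t\le1$, $\Gamma''>0$ on $(1,2)$, and $\Gamma'=1$ for $t\ge2$. We prescribe the shock curve $x=A\Gamma(t)$ with traces $k^\mp(A\Gamma'(t))$, and continue the traces along characteristics for $0\le t\le4$.

On the left, the characteristics are the forward tangents

$$x=A\big[\Gamma(\tau)+(t-\tau)\Gamma'(\tau)\big],\qquad1<\tau<\min(t,2).$$

They cover $0<x<A\Gamma(t)$ without crossing and define a continuous fan $V$, nonincreasing in $x$.

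On the right, the characteristics are the lines

$$x=A\Gamma(\tau)+(t-\tau)f'\big(k^+(A\Gamma'(\tau))\big),\qquad\tau\in\mathbb R.$$

Since $\partial_\tau x=c_2+O(A)$, they define a classical solution $R$ on the whole line. It equals $u_r$ for $x\le c_2(1-t)$ and $k^+(A)$ for $x\ge c_2(2-t)+CA$. Moreover,

$$R=u_r+\frac{A\theta}{c_2}\Gamma'\Big(t+\frac x{c_2}\Big)+O(A^2),\qquad\|R-u_r\|_{C^j}\le C_jA.\tag{3.2}$$

The function $P(x,t)$ equal to $0$, $V$ and $R$ in the three successive regions is therefore an entropy solution.

Next, fix $\chi\in C_c^\infty(-5c_1,5c_2)$ with $\chi=1$ on $[-4c_1,4c_2]$. For a given $w_*\in C_c^\infty(\mathbb R\times\mathbb T)$, set

$$w_{A,\alpha}:=\chi(x)\big(R(x,\alpha)-u_r\big)+A\big(1-\chi(x)\big)w_*,\qquad0\le\alpha\le\tfrac12.\tag{3.3}$$

This function vanishes on $[-4c_1,c_2/2]$, has a fixed compact support, and is $O(A)$ in every $C^j$.

Let $0\le h\le A(\frac12-\alpha)$. In the datum $U_{0,h}+w_{A,\alpha}$, replace $R(x,\alpha)$ by $R(x-h,\alpha)$. This changes the datum by at most $CAh$ in $L^1$. On $[-4c_1,4c_2]$, the new datum is that of the entropy solution

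$$u_\ell\mathbf 1_{\{x<0\}}+P(x-h,t+\alpha).\tag{3.4}$$

For small $A$, the waves outside this interval remain classical up to $t=3$. Their inner edges move with speeds $c_1$ and $-c_2+O(A)$, so constant states separate them from the waves in (3.4). At $t=3$, the solution thus equals (3.4) on $(-c_1,c_2/2)$ and is independent of $\alpha$ and $h$ elsewhere.

We compare the parameter pairs $(\alpha,h)$ and $(\alpha+h/A,0)$ at $t=3$. In both cases, the right front is at $A\Gamma(3+\alpha)+h$, so only the fans differ. Extended by constants, the fan satisfies $\|V_x\|=|k^-(A)|\le CA$ and $|V_t|\le A|V_x|$ for $t\ge2$. Translating it by $h$ in space, or by $h/A$ in time, therefore changes it by at most $CAh$. By contraction,

$$\big\|\mathcal S_t(U_{0,h}+w_{A,\alpha})-\mathcal S_t(U_{0,0}+w_{A,\alpha+h/A})\big\|\le CAh,\qquad t\ge3.\tag{3.5}$$

### 3.3 Storage and recovery of the gap

We now choose $w_*$ in (3.3). By (2.3), displacements of the two fronts travel along $y$ in opposite directions. A strip on which the fronts are pressed together reflects a displacement from one front onto the other.

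The idealized displacements, for $0<y<1$ and $\tau:=t-6$, are

$$z_1:=\mathbf 1_{\{0<\tau-\theta_1y<\theta_2\}},\qquad z_2:=1-\mathbf 1_{\{0<\tau-\theta_2(1-y)<\theta_1\}}.$$

Extended periodically in $y$, they have the following properties.

- For $t\notin[6,7]$, $(z_1,z_2)=(0,1)$.
- For $6<t<7$, both traces at $y=0+$ equal $\mathbf 1_{\{\tau<\theta_2\}}$, and both traces at $y=1-$ equal $\mathbf 1_{\{\tau>\theta_1\}}$. Hence $L_1z_1=-E$ and $L_2z_2=E$ for a single measure $E$ supported on $\{0\}\times[6,7]$.
- At time $t_*:=6+\theta_1\theta_2$, we have $z_1=z_2=\mathbf 1_{\{y<\theta_2\}}$.

The last property says that at time $t_*$ the gap has been converted entirely into a corrugation. We shall press the fronts together near

$$\Sigma:=\big(\{0\}\times[6,7]\big)\cup\big(\mathbb T\times\{t_*\}\big).$$

The set $\{z_1\ne z_2\}$ is polygonal. Its closure meets $\Sigma$ only at the five points

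$$(y,\tau)=(0,0),\quad(0,\theta_2),\quad(1,\theta_1),\quad(0,1),\quad(\theta_2,\theta_1\theta_2).$$

Let a superscript $\rho$ denote mollification at a small radius $\rho$. For $j=1,2,3$, let $\chi_j$ be a smooth cutoff with values in $[0,1]$ and $|\nabla\chi_j|\le C/\rho$, equal to $1$ within distance $j\rho$ of $\Sigma$ and to $0$ beyond distance $(j+1)\rho$. Put

$$e:=\chi_3\,(z_2^\rho-z_1^\rho),\qquad Z_1:=z_1^\rho+e,\qquad Z_2:=z_2^\rho.$$

Then $0\le Z_i\le1$, and $Z_1=Z_2$ within distance $3\rho$ of $\Sigma$. The function $e$ is supported within $C\rho$ of the five points, and $|\nabla e|\le C/\rho$. Hence $\|L_1e\|\le C\rho$.

Given $\gamma>0$, we fix $\rho$ so that $\|L_1e\|\le\gamma$, and then $\delta\in(0,\frac12]$ so that $\delta\max|E^\rho|\le1$. Let $K(t)$ increase smoothly from $0$ to $1$ within $|t-t_*|<\rho$. Let $\zeta(t)\ge0$ be smooth, with $\zeta=1$ for $t\le8$ and $\zeta=0$ for $t\ge9$. For $0\le\alpha\le\delta$ and a constant $D\ge1$ to be chosen, define

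$$\begin{aligned}X_1&:=\alpha Z_1,\\X_2&:=(1-\chi_2)\zeta\Gamma+\big[\Gamma(t+\alpha)-\Gamma(t)\big]Z_2,\\\mu&:=\chi_1+\alpha E^\rho+D\theta_1\theta_2K'.\end{aligned}\tag{3.6}$$

The bracket equals $\alpha$ for $t\ge2$. We verify the constraints in (2.3).

- Since $\chi_1=1$ on the support of $E^\rho$, we have $\mu\ge0$.
- On the support of $\mu$, we have $\chi_2=1$ and $Z_1=Z_2$, so $X_1=X_2$.
- Where $Z_1\le Z_2$, clearly $X_1\le X_2$. Where $Z_1>Z_2$, we have $5<t<8$ and $\chi_2=0$, so $X_2\ge\Gamma\ge3>X_1$.

Thus (3.6) solves (2.3) with the sources $(s_1^\alpha+\alpha L_1e,\ s_2^\alpha)$, where

$$\begin{aligned}s_1^\alpha&:=\chi_1+D\theta_1\theta_2K',\\s_2^\alpha&:=L_2\big[(1-\chi_2)\zeta\Gamma\big]+\theta\big[\Gamma'(t+\alpha)-\Gamma'(t)\big]-\chi_1-D\theta_1\theta_2K'.\end{aligned}$$

This solution starts at $(0,0)$ and ends at $(0,\alpha)$.

We take $w_*:=w[s^0]$ in (3.3). Note that $s^\alpha=(0,\theta\Gamma'(t+\alpha))$ for $t\le5$, and $s^\alpha=s^0$ for $t\ge2$. By (3.2), it follows that

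$$\|w_{A,\alpha}-Aw[s^\alpha]\|\le CA^2.\tag{3.7}$$

A second solution of (2.3) is

$$X_1=\theta_2DK,\qquad X_2=D-\theta_1DK,\qquad\mu=0,\qquad s=\widehat s:=D\theta_1\theta_2K'\,(1,-1).\tag{3.8}$$

It starts at $(0,D)$ and ends at $(\theta D,\theta D)$. The difference $s^\alpha-\widehat s$ does not depend on $D$. We may therefore fix $D$ so large that $\|w[s^\alpha-\widehat s]\|\le\gamma D$ for all $\alpha\in[0,\delta]$.

Applying Lemma 2.1 to (3.6) and (3.8), and using (3.7) and the $L^1$ contraction, we arrive at the following result.

**Lemma 3.2** *For every $\gamma>0$, there are $\delta\in(0,\frac12]$, $D\ge1$, $C>0$ and a family (3.3) such that, for small $A$ and all $\alpha\in[0,\delta]$, estimate (3.5) holds and*

$$\big\|\mathcal S_{10}(U_{0,0}+w_{A,\alpha})-U_{0,A\alpha}\big\|\le\gamma A\alpha+CA^2,\tag{3.9}$$

$$\big\|\mathcal S_{10}(U_{0,AD}+w_{A,\alpha})-U_{\theta AD,\theta AD}\big\|\le\gamma AD+CA^2.\tag{3.10}$$

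**Remark 3.1** By (3.9), the small additional gap created by an earlier opening survives, although the fronts of (3.6) are in contact everywhere at time $t_*$. By (3.10), a large gap is turned into a common translation of the fronts. The first effect needs the second space variable and assumption (A2).

## 4 Examples

In this section, we return to the original variables and verify (A1), (A2).

Assume (1.3). Choose $\boldsymbol\nu_0$ orthogonal to $\mathbf F''(m)$ and $\mathbf F'''(m)$ with $\boldsymbol\nu_0\cdot\mathbf F''''(m)=24$, and choose $\boldsymbol\tau$ with $\boldsymbol\tau\cdot\mathbf F''(m)=2$. For $\boldsymbol\nu=\boldsymbol\nu_0-\eta^2\boldsymbol\tau$, Taylor's formula gives

$$f(m+\eta\xi)=\eta^4\xi^2\big(\xi^2-1+O(\eta)\big),$$

with the remainder measured in $C^1[-2,2]$. For small $\eta>0$, (A1) thus holds with $u_\ell=m+\eta+O(\eta^2)$ and $u_r=m-\eta+O(\eta^2)$. Assumption (A2) holds because $\boldsymbol\tau\cdot\mathbf F$ is strictly convex near $m$.

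### Example 1: The two-dimensional case

For $d=2$, condition (1.3) means that $\det(\mathbf F'',\mathbf F''')$ has a simple zero, that is, the curve $\mathbf F'$ has an ordinary inflection point. It holds at $m=0$ for

$$u_t+\Big(\frac{u^2}2\Big)_x+\Big(\frac{u^2}2+\lambda u^4\Big)_y=0$$

with any $\lambda>0$. Both components of this flux are uniformly convex. For $\lambda=0$, this is the equation of [10, Example 4]. It then decouples into 1-D Burgers equations along diagonals, and (1.2) always converges.

### Example 2: Three and more dimensions

Let $\mathbf F''(m),\mathbf F'''(m),\mathbf F''''(m)$ be linearly independent. For $d\ge3$, this is an open and dense condition on the flux. The Burgers flux $(u^2/2,\dots,u^{d+1}/(d+1))$ satisfies it at every $m$.

Given $\theta_0\in(0,1)$, we can now choose $\boldsymbol\nu$, bounded as $\eta\to0$, with

$$\boldsymbol\nu\cdot\mathbf F''(m)=-2\eta^2\theta_0(1-\theta_0),\qquad\boldsymbol\nu\cdot\mathbf F'''(m)=6\eta(2\theta_0-1),\qquad\boldsymbol\nu\cdot\mathbf F''''(m)=24.$$

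Then

$$f(m+\eta\xi)=\eta^4\xi^2\big[(\xi+\theta_0)(\xi-1+\theta_0)+O(\eta)\big].$$

Hence (A1), (A2) hold with $\theta=\theta_0+O(\eta)$. In particular, $\theta$ can be made arbitrarily small.

## 5 A sensitivity analysis

We now assemble the building blocks, again in the setting of (2.1). Fix a small $\kappa>0$. By a *wave* we mean a function $w\in C_c^\infty(\mathbb R\times\mathbb T)$ with $|w|<1$ that vanishes near $x=0$. For a test function $\varphi(x)$ with $0\le\varphi\le1$, to be chosen below, put

$$\Phi_w(a,b):=\frac1\theta\int\varphi\,\mathcal S_3(U_{a,b}+w)\,dx\,dy,\qquad q_w(h):=\frac{\Phi_w(0,h)-\Phi_w(0,0)}h,$$

$$I(w):=\frac1\theta\Big(\int\varphi'\,\mathcal S_3(U_{0,0}+w)\,dx\,dy+\|w_x\|\Big).$$

The datum $U_{a,a}+w$ differs from the translate of $U_{0,0}+w$ by at most $a\|w_x\|$. Therefore,

$$\limsup_{a\downarrow0}\frac{\Phi_w(a,a)-\Phi_w(0,0)}a\le I(w).\tag{5.1}$$

We call a wave *admissible* if

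$$\limsup_{h\downarrow0}q_w(h)>1-\kappa\qquad\text{and}\qquad I(w)<1+\kappa.$$

**The first wave.** Let $w^{(0)}$ be given by (3.3) with $w_*=0$, $\alpha=0$ and a small $A=A_0$. Choose $\varphi\in C_c^\infty(0,c_2/2)$ equal to $1$ at the shock position $A_0\Gamma(3)$. The shock has strength $\theta+O(A_0)$ and the fan has variation $O(A_0)$, so

$$\int\varphi'(x)P(x,3)\,dx=\theta+O(A_0).$$

Since $\|w^{(0)}_x\|=O(A_0)$, we have $I(w^{(0)})=1+O(A_0)$. Comparison with (3.4) gives $\liminf_{h\downarrow0}q_{w^{(0)}}(h)\ge1-O(A_0)$. The constants do not depend on $\varphi$, so $w^{(0)}$ is admissible for small $A_0$. We fix such $A_0$ and $\varphi$, with $|w^{(0)}|\le\kappa$.

**The inductive step.** Let $w$ be admissible. We claim that there are admissible waves $\widetilde w$, arbitrarily close to $w$ in any $C^j$, and arbitrarily small $h>0$ such that

$$q_{\widetilde w}(h)<\theta+\kappa.\tag{5.2}$$

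Moreover, $\widetilde w-w$ is supported in $|x|\le1$.

Let $\Lambda:=\limsup_{h\downarrow0}q_w(h)$. Choose $\gamma>0$ with

$$\Lambda-\gamma/\theta>1-\kappa,\qquad\theta I(w)+2\gamma/\theta<\theta+\kappa.$$

Take the family from Lemma 3.2. For a large integer $n$, set

$$w_\alpha:=w+w_{A,\alpha}(nx,ny),\qquad\lambda:=A/n.$$

We fix $n$ so large that $10/n<3$, that the new term is supported in $|x|\le1$, and that up to time $10/n$ the domain of influence of $w$ is disjoint from that of the new term and the fronts.

Adding $w$ then leaves unchanged the differences in the dilated estimates (3.9), (3.5) and (3.10). Dilation divides both displacements and $L^1$ norms by $n$. Using the contraction from time $10/n$ to time $3$, we obtain

$$|\Phi_{w_\alpha}(0,0)-\Phi_w(0,\lambda\alpha)|\le\lambda(\gamma\alpha+CA)/\theta,\tag{5.3}$$

$$|\Phi_{w_\alpha}(0,h)-\Phi_{w_{\alpha+h/\lambda}}(0,0)|\le CAh/\theta,\qquad0\le h\le\lambda(\delta-\alpha),\tag{5.4}$$

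$$|\Phi_{w_\alpha}(0,\lambda D)-\Phi_w(\theta\lambda D,\theta\lambda D)|\le\lambda(\gamma D+CA)/\theta.\tag{5.5}$$

We now let $A\to0$ along a sequence for which $q_w(\lambda\delta)\to\Lambda$. The function $\Psi(\alpha):=\Phi_{w_\alpha}(0,0)$ is Lipschitz, since the data depend smoothly on $\alpha$. By (5.3),

$$\frac{\Psi(\delta)-\Psi(0)}{\lambda\delta}\ge\Lambda-\frac\gamma\theta-o(1).$$

Hence $\Psi$ has a point of differentiability $\alpha=\alpha(A)\in(0,\delta)$ at which $\Psi'(\alpha)/\lambda\ge\Lambda-\gamma/\theta-o(1)$. We put $\widetilde w:=w_\alpha$. Estimate (5.4) transfers this bound to infinitesimal gaps:

$$\liminf_{h\downarrow0}q_{\widetilde w}(h)\ge\frac{\Psi'(\alpha)}\lambda-\frac{CA}\theta\ge\Lambda-\frac\gamma\theta-o(1).$$

Also, $\widetilde w\to w$ in every $C^j$, so $I(\widetilde w)\to I(w)$. Thus $\widetilde w$ is admissible for small $A$.

Finally, $\Phi_w(0,\lambda\alpha)\ge\Phi_w(0,0)$ by comparison. Combining this with (5.1), (5.3), (5.5) and $\alpha\le D$, we find

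$$q_{\widetilde w}(\lambda D)\le\theta I(w)+\frac{2\gamma}\theta+o(1).$$

This proves (5.2) with $h=\lambda D$.

**Iterative construction.** Starting from $w^{(0)}$, perform the following steps for $j=1,2,\dots$.

1. Choose $h_j\in(0,1/j)$ with $q_{w^{(j-1)}}(h_j)>1-\kappa$.
2. Using (5.2), choose an admissible $w^{(j)}$ and $h_j'\in(0,1/j)$ with $q_{w^{(j)}}(h_j')<\theta+\kappa$. Take $\|w^{(j)}-w^{(j-1)}\|_{C^j}\le2^{-j}\kappa$, and so small that all strict inequalities obtained so far remain true for $w^{(j)}$.

The last requirement can be met because, for fixed $h$, $q_w(h)$ is continuous in $w\in L^1$. The sequence converges in every $C^j$ to some $w\in C_c^\infty(\mathbb R\times\mathbb T)$. This limit vanishes to infinite order at $x=0$ and satisfies $|w|\le2\kappa$ and

$$q_w(h_j)\ge1-\kappa,\qquad q_w(h_j')\le\theta+\kappa\qquad\text{for all }j.\tag{5.6}$$

**Smooth initial data.** The functions $u_\ell+w\mathbf 1_{\{x<0\}}$ and $u_r+w\mathbf 1_{\{x>0\}}$ are smooth. They are therefore the values at $t=0$ of classical solutions $u_\ell+W^-$ and $u_r+W^+$ on some interval $[-T_0,0]$. By the method of characteristics, $W^-=0$ for $x\ge c_1t$ and $W^+=0$ for $x\le-c_2t$. In particular, $|W^\pm|\le C(|x|+|t|)$.

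With $\overline u,\overline v$ from Lemma 3.1, we prescribe at time $-T_0$ the smooth functions

$$u_0:=\overline u(nx)+(W^-+W^+)\big|_{t=-T_0},\qquad v:=\overline v(nx).$$

For large $n$, the double shock forms before $t=-T_0/2$ and does not meet $W^\pm$ in the process. Let $h=\varepsilon\|v\|/\theta$ be small. The solution with datum $u_0+\varepsilon v$ then equals $U_{0,h}+W^-+W^+$ for $-T_0/2\le t\le-h/c_2$.

At $t=0$, it still equals $U_{0,h}+w$ outside a strip $|x|\le Ch$, by finite speed of propagation. Inside this strip, $w$ has $L^1$ norm $O(h^2)$. By the local contraction, the solution also differs there from the stationary solution $U_{0,h}$ by $O(h^2)$. Thus, with $T=T_0+3$ and integrals taken over $\mathbb R\times\mathbb T$,

$$q(\varepsilon)=q_w(h)+O(h).\tag{5.7}$$

**Localization.** Regard all functions as functions on $\mathbb R\times\mathbb R^{d-1}$. Multiply $\varphi$ by a mollified indicator function of $[0,N]^{d-1}$, where $N\in\mathbb N$. By periodicity, the numerator of (1.2) becomes $N^{d-1}$ times its previous value.

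Next, multiply $u_0$ and $v$ by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[-L,L]\times[-L,N+L]^{d-1}$ and vanishes beyond distance $1$ from this box. For a large $L$ independent of $N$, the numerator is unchanged, by finite speed of propagation. The integral of $v$ lies between $N^{d-1}\|v\|$ and $(N+2L+2)^{d-1}\|v\|$. Hence $q$ is multiplied by a constant that tends to $1$ as $N\to\infty$. A dilation of space-time makes $T$ arbitrary.

Since $\kappa$ was arbitrary, (5.6) and (5.7) establish our main result.

**Theorem 5.1** *Let $\mathbf F\in C^\infty(\mathbb R;\mathbb R^d)$ satisfy (A1) and (A2), and let $\theta=(m-u_r)/(u_\ell-u_r)$. For all $T>0$ and $\kappa>0$, there are $u_0\in m+C_c^\infty(\mathbb R^d)$ with values in $[u_r-\kappa,u_\ell+\kappa]$, and $v,\varphi\in C_c^\infty(\mathbb R^d)$ with $v\ge0$, $v\not\equiv0$ and $0\le\varphi\le1$, such that the quotient (1.2) satisfies*

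$$\liminf_{\varepsilon\downarrow0}q(\varepsilon)\le\theta+\kappa,\qquad\limsup_{\varepsilon\downarrow0}q(\varepsilon)\ge1-\kappa.$$

*In particular, if $2\kappa<1-\theta$, then $[\mathcal S_T(u_0+\varepsilon v)-\mathcal S_Tu_0]/\varepsilon$ has no limit in distributions as $\varepsilon\downarrow0$.*

We finally turn to the cost functional on a given periodic box $\Omega$. Assume (1.3). By Sect. 4, the function $u_0$ in Theorem 5.1 can be chosen with $|u_0-m|\le\eta$ for any $\eta>0$. A partition of unity shows that (1.2) has no limit for some $\varphi$ whose support has diameter at most $\eta$.

For small $\varepsilon$, all characteristic velocities are within $C\eta$ of $\mathbf F'(m)$. The domain of dependence of this support thus has diameter $O(\eta)$. For small $\eta$, we can cut off $u_0-m$ and $v$ outside it and extend them periodically, without changing the numerator of (1.2).

Write $u^\varepsilon:=\mathcal S_T(u_0+\varepsilon v)$. Then

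$$\frac{J(u_0+\varepsilon v;u_d)-J(u_0;u_d)}\varepsilon=\int_\Omega\frac{(u^\varepsilon)^2-(u^0)^2}{2\varepsilon}\,d\mathbf x-\int_\Omega u_d\,\frac{u^\varepsilon-u^0}\varepsilon\,d\mathbf x.\tag{5.8}$$

The functions $(u^\varepsilon-u^0)/\varepsilon$ are bounded in $L^1$. Hence the set of $u_d\in C(\Omega)$ for which (5.8) converges is empty or a closed affine subspace. It cannot contain both $u_d$ and $u_d+\varphi$, so it is nowhere dense. Together with Example 2, this gives the following result.

**Theorem 5.2** *Let $\mathbf F\in C^\infty(\mathbb R;\mathbb R^d)$ satisfy (1.3), and let $T>0$.*

*(i) On every periodic box $\Omega$, there are $u_0,v\in C^\infty(\Omega)$, with $\|u_0-m\|_\infty$ as small as desired, such that (5.8) has no limit as $\varepsilon\downarrow0$ for all $u_d$ in an open dense subset of $C(\Omega)$. In particular, this occurs for some $C^\infty$ targets.*

*(ii) If $\mathbf F''(m),\mathbf F'''(m),\mathbf F''''(m)$ are linearly independent, then for every $\kappa>0$ there are smooth $u_0,v,\varphi$ on $\mathbb R^d$, as in Theorem 5.1, with*

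$$\liminf_{\varepsilon\downarrow0}q(\varepsilon)\le\kappa,\qquad\limsup_{\varepsilon\downarrow0}q(\varepsilon)\ge1-\kappa.$$

**Remark 5.1** In case (i), no adjoint state $p$ gives an expansion

$$J(u_0+\varepsilon v;u_d)=J(u_0;u_d)+\varepsilon\int_\Omega p(\mathbf x,0)\,v\,d\mathbf x+o(\varepsilon),$$

whichever conditions are imposed on $p$ along shocks. By the $L^1$ contraction, the failure persists for all bounded directions sufficiently close to $v$ in $L^1$.

**Remark 5.2** The constructed controls are exceptional. The cost is locally Lipschitz along every line of bounded controls, and hence differentiable at almost every point of that line. Our results exclude a calculus valid at *every* smooth control. They do not contradict [13,18], and they make no assertion about the convergence of a particular numerical method.

**Remark 5.3** By Rolle's theorem, (A1) forces $f'$ to have at least three zeros. This is impossible when $\mathbf F'$ parametrizes a strictly convex planar arc injectively, as it does for $(u^2/2,u^3/3)$. We do not know whether (1.2) converges at all smooth data for such fluxes.
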